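# Laziness Inheritance Without Trajectory Assumptions via the Effective Width of LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

Reusing one Jacobian throughout fine-tuning is justified when that Jacobian drifts little. The laziness-inheritance theorem of Anonymous (2026) bounds the drift of fixed-$A$ LoRA by the drift of the base-weight Jacobian along the adapter's own trajectory, which is assumed to be small. We determine both drifts from properties of the pretrained network alone, for square-loss gradient flow on a fixed dataset. With width $m$, rank $\rho$ and learning-rate ratio $\theta=\eta_A/\eta_B$, the governing quantity is the *effective width* $w=\rho+\sqrt{\theta m}$. Up to the base model's own error, the base-weight Jacobian drifts by $O(w^{-1/2})$ over infinite time, and this rate is sharp. We also prove matching upper and lower bounds for the adapter Jacobian.

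The results change the known picture. When interacting layers are adapted, fixed-$A$ LoRA drifts by order $\rho^{-1/2}$ however wide the network is. Two-factor LoRA keeps the base-weight drift at $O(m^{-1/4})$ for every rank, so its gradient can be replayed from a stored Jacobian with that relative error. Projecting the frozen factor onto the span of the layer inputs restores inheritance for fixed-$A$ LoRA, even at rank one.

## 1 Introduction

Wide networks can be trained in a lazy regime, where the Jacobian stays near its initial value (Jacot et al., 2018; Chizat et al., 2019). Anonymous (2026) use this to replace backward passes by products with a stored Jacobian. They reduce the storage with low-rank adapters $W=W^0+BA$ (Hu et al., 2021), which raises the question of whether an adapter inherits the laziness of its base model.

Their main result, Theorem G.4, concerns the adapter with $A$ frozen at $A^0$ (Zhang et al., 2023). It states that $\Delta\le\kappa_A\Delta_W$. Here $\Delta$ is the relative drift of the adapter Jacobian, $\kappa_A$ is the condition number of $A^0$, and $\Delta_W$ is the drift of the base-weight Jacobian on the adapter subspace. For two-factor LoRA, their Proposition G.1 assumes that the base drift is negligible. Their Proposition G.2 shows that $\Delta$ can diverge for one linear layer, one example and rank one.

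In these results the base drift is measured along the *adapter's* trajectory. Laziness of full fine-tuning does not control it, because an adapter may move the weights much farther to fit the same data. We bound this drift instead of assuming it small, and we find that it need not vanish with width.

We make four contributions: (i) an all-time bound on both drifts that assumes nothing about the trajectory and covers fixed-$A$ LoRA, two-factor LoRA and full fine-tuning at once; (ii) matching lower bounds that hold network by network; (iii) an initialization under which fixed-$A$ LoRA of any rank obeys the drift bound of full fine-tuning, without the factor $\kappa_A$; and (iv) a guarantee for Jacobian replay with both factors trained, together with conditions for convergence to zero loss.

### 1.1 Notations

We write $|\cdot|$ for the Euclidean (Frobenius) norm of a vector, matrix or tuple, $\|\cdot\|$ for the operator norm, and $^*$ for the adjoint. Tuples indexed by layers are multiplied layer by layer, and $\|A\|=\max_\ell\|A_\ell\|$.

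There are $n$ examples with outputs $f_i\in\mathbb R^{d_y}$, residuals $e_i=f_i-y_i$ and loss $\mathcal L=\frac12\sum_i|e_i|^2$. We adapt matrices $W_1,\dots,W_L\in\mathbb R^{d\times m}$, numbered in order of evaluation. On each example, each of them acts on $T$ tokens. All other parameters are frozen. For $1\le\rho\le m$ and $\theta\ge0$, put
$$W=W^0+BA,\qquad A=A^0+\sqrt\theta\,V,\qquad \phi=(B,V),\qquad \mu=\sqrt{\theta m},$$
with $B_\ell\in\mathbb R^{d\times\rho}$ and $A_\ell\in\mathbb R^{\rho\times m}$. Gradient flow in $\phi$ reads $\dot B=-\nabla_B\mathcal L$, $\dot A=-\theta\nabla_A\mathcal L$. Thus $\theta=0$ is fixed-$A$ LoRA and $\theta=1$ is ordinary two-factor LoRA. A LoRA scale $s$ amounts to replacing $(A^0,\theta)$ by $(sA^0,s^2\theta)$.

A superscript $0$ denotes the value at $\phi=0$, where training starts unless stated otherwise. With $J_W=\partial f/\partial W$ and $J_\phi=\partial f/\partial\phi$, the two drifts are
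$$\Delta_W=\sup_{t\ge0}\frac{\|J_W(t)-J_W^0\|}{\|J_W^0\|},\qquad \Delta=\sup_{t\ge0}\frac{\|J_\phi(t)-J_\phi^0\|}{\|J_\phi^0\|}.\tag{1}$$
From here on $\Delta_W$ refers to all weight directions, and not only to the adapter subspace.

The constants $c,C>0$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $n,d_y,T,L$, on the parameter $M$ of Section 3.1, and on the failure probability $p$ when there is one. They do not depend on $m,d,\rho,\theta$ or time.

## 2 Related Work

**Lazy training and bottlenecks.** Liu et al. (2020) trace the constancy of the tangent kernel to a Hessian of norm $\tilde O(m^{-1/2})$. They also show that a narrow layer can destroy it, and Littwin et al. (2021) study feature learning through such bottlenecks. Our lower bound is a related effect for a bottleneck that starts at zero and runs parallel to a lazy wide layer.

**LoRA and the kernel regime.** Malladi et al. (2023) argue that kernel behavior passes from full fine-tuning to LoRA, and they compare the two initial kernels. The regime in which they establish kernel behavior has residuals that vanish with width, whereas ours have order one. Jang et al. (2024) take linearization of the base network along the LoRA path as a standing assumption. Theorem A.1 proves it in our setting. Dayi & Chen (2025) analyze low-rank fine-tuning outside the kernel regime in a teacher–student model.

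**Scaling and dynamics of LoRA.** Hayou et al. (2024) and Chen et al. (2026) derive learning-rate rules for a bounded number of steps. The latter treat width and rank jointly, with one trainable layer and one sample. The effect studied here needs at least two adapted layers. Li et al. (2026) describe the crossover from one-factor to balanced dynamics, using the conservation law of Du et al. (2018). Our lower bound approximates the early dynamics by a linear system built from the initial gradient, as in Zhang et al. (2025).

**Length of gradient trajectories.** Bounding length through a gradient inequality is Łojasiewicz's method, extended by Kurdyka (1998) and, for inexact gradients, by Absil et al. (2005). Josz (2023) carries it across several critical values, assuming bounded trajectories. Josz & Li (2023) prove boundedness for matrix sensing when the measurements are bounded below on low-rank matrices. We prove an explicit inequality for the nonlinear network that is uniform in width and rank, and boundedness follows from it.

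**Data-driven initialization and forward-only training.** Paischer et al. (2024) initialize $A$ from layer activations. Our projection is in that spirit, and what we add is its effect on the drift. Xia et al. (2026) reuse calibrated feedback maps and note that their alignment may degrade during training.

## 3 Understanding Laziness Inheritance in Deep Networks

We first state the assumptions on the pretrained network, then the main theorem, and then its consequences. The proofs are in Appendices A and B.

### 3.1 Assumptions on the pretrained network

Run the pretrained network on example $i$, and add a matrix $\xi_\ell\in\mathbb R^{d\times T}$ to the output of each $W_\ell^0$. Let $F_i(\xi)$ be the resulting network output. Let $X_{i,\ell}(\xi)\in\mathbb R^{m\times T}$ be the input to $W_\ell^0$, which depends only on $\xi_1,\dots,\xi_{\ell-1}$. We assume that $F_i$ and $X_i=(X_{i,\ell})_\ell$ are $C^2$.

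The adapted network has output $f_i=F_i(\xi_i)$, where $\xi_i$ is the solution of $\xi=BAX_i(\xi)$, determined layer by layer. Write $X_i=X_i(\xi_i)$ and $Z_i=AX_i$, so that $\xi_i=BZ_i$. For $v\in\mathbb R^{d_y}$, the backward signal $\delta_i[v]$ solves the triangular system
$$\delta_i[v]=DF_i(\xi_i)^*v+DX_i(\xi_i)^*\big[A^\top B^\top\delta_i[v]\big].\tag{2}$$
Differentiating the equation for $\xi_i$ gives, for $v=(v_1,\dots,v_n)$,
$$J_W^*v=\sum_i\delta_i[v_i]X_i^\top,\qquad J_\phi^*v=\Big(\sum_i\delta_i[v_i]Z_i^\top,\ \sqrt\theta\sum_iB^\top\delta_i[v_i]X_i^\top\Big).\tag{3}$$

Let $\mathbf X_\ell\in\mathbb R^{m\times nT}$ concatenate the matrices $X_{i,\ell}$. Let $\mathbf D_\ell\in\mathbb R^{d\times nd_yT}$ concatenate the matrices $\delta_{i,\ell}[v]$, over all $i$ and all standard basis vectors $v$. Let $P_\ell$ be the orthogonal projector onto the column span of $\mathbf X_\ell^0$. For some $M\ge1$ and $\beta\in[0,1]$, we assume the following for all $i,\ell,\xi$.

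- **(A1) Laziness.** $\|DF_i(\xi)-DF_i(0)\|\le\beta|\xi|$, $\ \|DX_i(\xi)\|\le M$, and $\|DX_i(\xi)-DX_i(0)\|\le M|\xi|$.
- **(A2) Nondegeneracy.** The matrices $m^{-1/2}\mathbf X_\ell^0$ and $\mathbf D_\ell^0$ have full column rank and singular values in $[1/M,M]$.
- **(A3) Nontrivial task.** $1/M\le|e_i^0|\le M$.

The *base error* is $\varepsilon_0=\beta+m^{-1/2}$. When it is small, full fine-tuning has drift $O(\varepsilon_0)$ (Corollary A.4).

The lower bounds require adapted layers that interact. We call layer $\ell$ *coupled* if, for $z\sim\mathcal N(0,I_m/m)$,
$$\mathbb E\,\big|DX_{i,\ell}(0)^*[zv^\top]\big|^2\ge M^{-2}|v|^2\qquad\text{for all } i\text{ and all } v\in\mathbb R^T.\tag{4}$$
For $T=1$ this says that the matrix $DX_{i,\ell}(0)$ has squared Frobenius norm at least $m/M^2$. In words, the earlier adapted layers influence a constant fraction of the input directions of layer $\ell$.

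### 3.2 The effective width

**Theorem 3.1 (Sharp laziness inheritance).** *Assume (A1)–(A3). Let $A^0$ have independent $\mathcal N(0,1/m)$ entries, let $p\in(0,1)$, and put $w=\rho+\sqrt{\theta m}$. With probability at least $1-p$, gradient flow satisfies the following.*

*(a) If $\varepsilon_0+w^{-1/2}\le c$, then*
$$\Delta_W\le \frac{C}{\sqrt w}+C\varepsilon_0,\qquad \Delta\le C\,\frac{1+\sqrt{\theta m/\rho}}{\sqrt w}+C\varepsilon_0 .$$

*(b) If some layer is coupled, then*
$$\Delta\ge c\,\frac{1+\sqrt{\theta m/\rho}}{\sqrt w}-C\varepsilon_0 .$$

*(c) If layer $\ell$ is coupled, and either $\theta m\le\rho^2$ or $\ell$ maximizes $\|\nabla_{W_\ell}\mathcal L(W^0)\|$, then*
$$\Delta_W\ge \frac{c}{\sqrt w}-C\varepsilon_0 .$$

The following heuristic explains $w$. Changing an output by order one requires $|B||Z_i|\approx1$, and $|Z_i|\approx\sqrt\rho+\mu|B|$. Hence $|B|\approx w^{-1/2}$. Training aligns $B$ with the backward signal, so the last term of (2) also has size $w^{-1/2}$. This term is absent when only one matrix is adapted.

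The main difficulty is part (a) for $\mu\gg\rho$. There the adapter Jacobian changes completely, and the trajectory may linger near saddle points. The usual argument through a persistent lower bound on the kernel is then unavailable.

**Table 1: Order of the drifts in a network with a coupled layer, up to $O(\varepsilon_0)$.**

| Method | $\Delta_W$ | $\Delta$ |
|---|---|---|
| Full fine-tuning | $O(\varepsilon_0)$ | $O(\varepsilon_0)$ |
| Fixed-$A$, Gaussian, $\rho\ge C$ | $\Theta(\rho^{-1/2})$ | $\Theta(\rho^{-1/2})$ |
| Two-factor, $\theta=1$, $\rho\le\sqrt m$ | $O(m^{-1/4})$, sharp | $\Theta(m^{1/4}\rho^{-1/2})$ |
| Two-factor, $\theta=m$ | $O(\varepsilon_0)$ | $\Theta(\sqrt{m/\rho})$ |
| Fixed-$A$, projected, any $\rho$ | $O(\varepsilon_0)$ | $O(\varepsilon_0)$ |

### 3.3 Consequences for parameter-efficient fine-tuning

**Width alone does not make fixed-$A$ LoRA lazy.** For networks with a coupled layer and $\varepsilon_0\to0$, parts (a) and (b) show that
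$$\Delta\to0\ \text{ in probability}\quad\Longleftrightarrow\quad\rho\to\infty\ \text{ and }\ \theta m/\rho^2\to0 .$$
This is consistent with Theorem G.4 of Anonymous (2026). At fixed rank, it is the hypothesis of that theorem that fails, although the base model is lazy.

**A projection restores inheritance.** Replacing $A_\ell^0$ by $A_\ell^0P_\ell$ leaves the initial adapter Jacobian on the training set unchanged. Yet it reduces the drift of fixed-$A$ LoRA to $O(\varepsilon_0)$ at every rank (Corollary A.4).

**Two-factor LoRA can be replayed.** The factor map $\Pi(\phi)=\partial W/\partial\phi$ is explicit, so following its drift costs no backward pass. Define the *replay flow*
$$\dot\phi=-\widehat g,\qquad \widehat g=\Pi(\phi)^*(J_W^0)^*e=\Big(\sum_i\delta_i^0[e_i](AX_i^0)^\top,\ \sqrt\theta\sum_iB^\top\delta_i^0[e_i]X_i^{0\top}\Big).\tag{5}$$
It uses the current residuals and the stored matrices $\mathbf D_\ell^0,\mathbf X_\ell^0$. For $\theta=0$ it is the update of Anonymous (2026) without rank truncation, in continuous time. Under the hypothesis of part (a),
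$$|\widehat g-\nabla\mathcal L|\le C(w^{-1/2}+\varepsilon_0)\,|\nabla\mathcal L|$$
at all times along both flows (Theorem A.1). The error is relative, so the bound remains useful near saddle points.

**Small drift is compatible with fitting the data.** Under the same hypothesis, both flows reach zero loss if $\theta=0$ or $\rho>(n-1)T$. At every rank, gradient flow does so from almost every small starting point (Theorem A.5).

## 4 Verifying the Assumptions

The assumptions hold in the standard example of a lazy network. Let
$$x_1=\sigma(W_{\rm in}x),\qquad x_{\ell+1}=\sigma(W_\ell x_\ell),\qquad f=W_{\rm out}x_{L+1},$$
with all hidden widths equal to $m$. The base weights are independent, with law $\mathcal N(0,1)$ in $W_{\rm in}$ and $\mathcal N(0,1/m)$ elsewhere.

**Proposition 4.1.** *Let $\sigma\in C^2$ be non-affine, with $\sigma'$ and $\sigma''$ bounded. Fix the depth, the labels, and unit inputs of which no two are parallel. For every $p\in(0,1)$ there is $M$ such that the following holds for all large $m$, with probability at least $1-p$. Assumptions (A1)–(A3) hold with $\beta=M\sqrt{\log m/m}$, and every layer $\ell\ge2$ is coupled. If moreover $\sigma$ is the logistic function and $n=d_y=1$, then layer $L$ maximizes $\|\nabla_{W_\ell}\mathcal L(W^0)\|$.*

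The proof, in Appendix C, uses standard tools. For $L\ge2$, the last assertion shows that Theorem 3.1(c) can apply for all $\rho$ and $\theta$. The rate $w^{-1/2}$ therefore cannot be improved in any regime where it dominates $\varepsilon_0$.

## 5 Conclusions

The base-weight Jacobian under LoRA drifts like that of a network of width $\rho+\sqrt{\theta m}$. Freezing $A$ removes the drift of the factor map, which is cheap to track. It also makes the effective width smallest, and so enlarges the drift that only backpropagation can track. Training $A$, raising the rank, or projecting $A^0$ each reduces this drift.

The results have the following limits.

- They concern square loss, continuous time and a frozen readout. They do not cover the AdamW experiments with a trained readout in Anonymous (2026).
- Assumption (A2) requires $m\ge nT$ and $d\ge nd_yT$. We verify the assumptions only for fully connected networks.
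- Sharpness is in $m$, $\rho$ and $\theta$. When $\mu\gg\rho$, our constants are doubly exponential in $n$.
- For two-factor LoRA started exactly at $B=0$ with $\rho\le(n-1)T$, we prove the drift bounds and convergence, but not zero loss in general.
- The replay guarantee compares gradients at the same point. We do not prove that the two trajectories stay close.

## References

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2), 2005.

Anonymous. Gradient descent without repeated backpropagation via lazy low-rank Jacobians. Submission to ICLR 2027, 2026.

N. Chen, S. Villar, and S. Hayou. Learning rate scaling across LoRA ranks and transfer to full finetuning. arXiv:2602.06204, 2026.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

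A. K. Dayi and S. Chen. Low-rank fine-tuning lies between lazy training and feature learning. *COLT*, 2025.

S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

S. Hayou, N. Ghosh, and B. Yu. LoRA+: Efficient low rank adaptation of large models. arXiv:2402.12354, 2024.

E. J. Hu et al. LoRA: Low-rank adaptation of large language models. arXiv:2106.09685, 2021.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

U. Jang, J. D. Lee, and E. K. Ryu. LoRA training in the NTK regime has no spurious local minima. arXiv:2402.11867, 2024.

C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. arXiv:2303.03534, 2023.

C. Josz and X. Li. Certifying the absence of spurious local minima at infinity. arXiv:2303.03536, 2023.

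K. Kurdyka. On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*, 48(3), 1998.

J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176, 2019.

X. Li, Z. Sha, C. Yang, and D. Shi. A categorical atlas of parameter-efficient fine-tuning: Cones, orbits, and gauges. arXiv:2610.12728, 2026.

E. Littwin et al. Implicit acceleration and feature learning in infinitely wide neural networks with bottlenecks. arXiv:2107.00364, 2021.

C. Liu, L. Zhu, and M. Belkin. On the linearity of large non-linear models: When and why the tangent kernel is constant. *NeurIPS*, 2020.

S. Malladi, A. Wettig, D. Yu, D. Chen, and S. Arora. A kernel-based view of language model fine-tuning. *ICML*, 2023.

F. Paischer et al. Parameter efficient fine-tuning via explained variance adaptation. arXiv:2410.07170, 2024.

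L. Xia et al. LoCA: Forward-only LLM tuning after one-shot calibration with local credit assignment. arXiv:2608.03020, 2026.

G. Yang. Tensor programs II: Neural tangent kernel for any architecture. arXiv:2006.14548, 2020.

L. Zhang, L. Zhang, S. Shi, X. Chu, and B. Li. LoRA-FA: Efficient and effective low rank representation fine-tuning. arXiv:2308.03303, 2023.

Y. Zhang, F. Liu, and Y. Chen. LoRA-One: One-step full gradient could suffice for fine-tuning large language models, provably and efficiently. arXiv:2502.01235, 2025.

## A Upper Bounds on the Drift: Statements and Proofs

The upper bound is deterministic. For an initial factor $A^0$, define
$$a=\|A^0\|,\qquad \zeta=\min_i|Z_i^0|,\qquad \omega=\zeta^2+\mu,\qquad \varepsilon=\varepsilon_0+a/\sqrt\omega .$$
Throughout this appendix we assume (A1)–(A3) and $0<\max_i|Z_i^0|\le M\zeta$. By (3) and (A2), $\|J_W^0\|\asymp\sqrt m$ and $\|J_\phi^0\|\asymp\zeta$.

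**Theorem A.1 (Inheritance for a general initial factor).** *Suppose $\varepsilon\le c$ and $|\phi(0)|\le\omega^{-1/2}$. Then the gradient flow and the replay flow exist for all $t\ge0$, and each has total length at most $C\omega^{-1/2}$. Along either flow,*
$$\Delta_W\le C\varepsilon,\qquad \Delta\le C\Big(\varepsilon+\frac{\mu}{\zeta\sqrt\omega}\Big),\qquad |\widehat g-\nabla\mathcal L|\le C\varepsilon|\nabla\mathcal L|,$$
*and $|f(W)-f(W^0)-J_W^0(W-W^0)|\le C\varepsilon$.*

### A.1 Estimates in a ball

Put $q_i=e_i-e_i^0$, $\ b_i=B^\top\delta_i[e_i]$ and $\tilde b_i=B^\top\delta_i^0[e_i]$.

**Lemma A.2.** *There is a constant $c_0>0$ with the following property. Let $R>0$ and $\eta=R(1+R)\varepsilon\le c_0$. If $|\phi|\le R/\sqrt\omega$, then, with constants independent of $R$:*

1. $|Z_i-AX_i^0|\lesssim\eta|Z_i|$, $\ |Z_i|\lesssim\zeta+\mu|\phi|$, *and* $|Z_i-Z_i^0|\lesssim\eta\zeta+\mu|\phi|$;
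2. $|\xi_i|+|X_i-X_i^0|+|q_i|\lesssim|B||Z_i|\lesssim R(1+R)$;
3. $|\delta_i[v]-\delta_i^0[v]|\lesssim\eta|v|$ *and* $\|J_W-J_W^0\|\lesssim\eta\sqrt m$;
4. $|\nabla\mathcal L|\asymp\sum_i\big(|e_i||Z_i|+\mu|b_i|\big)$;
5. $|\widehat g-\nabla\mathcal L|\lesssim\eta|\nabla\mathcal L|$.

*Proof.* Since $\sqrt\theta\le\omega/\sqrt m$, we have
$$\|A\||B|\le Ra/\sqrt\omega+R^2\sqrt\theta/\omega\le\eta .$$

*Step 1 (forward signals).* By (A1), $|X_i-X_i^0|\le M|\xi_i|\le M|B||Z_i|$. Hence $|Z_i-AX_i^0|\le M\eta|Z_i|$. By (A2), $|AX_i^0-Z_i^0|\le M\mu|\phi|$. For $Mc_0\le\frac12$, these two bounds give item 1.

It follows that $|Z_i|\lesssim(1+R)\sqrt\omega$ and $|B||Z_i|\lesssim R(1+R)$. In particular, $\beta|\xi_i|\lesssim\eta$ and $|X_i-X_i^0|\lesssim\eta\sqrt m$. Taylor's formula gives
$$|q_i-DF_i(0)\xi_i|\le\tfrac12\beta|\xi_i|^2 .\tag{6}$$
As $\|DF_i(0)\|\lesssim1$ by (A2), item 2 follows.

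*Step 2 (backward signals).* By (2) and (A1),
$$|\delta_i[v]-\delta_i^0[v]|\le\beta|\xi_i||v|+M\|A\|\,|B^\top\delta_i[v]| .\tag{7}$$
The right side is at most $C\eta|v|+M\eta|\delta_i[v]|$. Using $|\delta_i^0[v]|\lesssim|v|$ and $M\eta\le\frac12$, we obtain the first part of item 3. The second part follows from (3).

*Step 3 (the gradient).* For small $c_0$, Steps 1 and 2 show that the singular values of $m^{-1/2}\mathbf X_\ell$ and $\mathbf D_\ell$ lie in $[1/(2M),2M]$. By (3), $\nabla_{B_\ell}\mathcal L$ is $\mathbf D_\ell$ times the vertical stack of the blocks $e_{ij}Z_{i,\ell}^\top$, where $e_{ij}$ is the $j$th entry of $e_i$. Also, $\nabla_{V_\ell}\mathcal L=\sqrt\theta\,[b_{1,\ell}\cdots b_{n,\ell}]\,\mathbf X_\ell^\top$. This gives item 4.

*Step 4 (replay).* Apply (7) with $v=e_i$, multiply by $\mu|B|$, and use $\mu\beta|B|^2\le\eta$. We obtain
$$\mu|b_i-\tilde b_i|\le\eta|e_i||Z_i|+M\eta\mu|b_i|\lesssim\eta|\nabla\mathcal L| .\tag{8}$$
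Now compare (3) and (5). By items 1 and 3, the $B$-components of $\widehat g$ and $\nabla\mathcal L$ differ by $O(\eta\sum_i|e_i||Z_i|)$. The $V$-components differ by $O\big(\sum_i(\mu|b_i-\tilde b_i|+\eta\mu|b_i|)\big)$. Item 5 follows from item 4 and (8). □

### A.2 A gradient inequality across all saddle points

By Lemma A.2(4), a critical point in the ball either fits a given example or leaves its output unchanged. Its loss therefore belongs to the finite set
$$\mathcal C=\Big\{\tfrac12\sum_{i\in S}|e_i^0|^2:\ S\subseteq\{1,\dots,n\}\Big\}.$$
The next lemma makes this quantitative. It has no additive error, which is what allows us to use it over infinite time.

**Lemma A.3.** *In the setting of Lemma A.2, suppose $\mu>0$. Then, with a constant independent of $R$,*
$$\operatorname{dist}(\mathcal L,\mathcal C)\lesssim\big(\mu^{-1}+|\phi|^2\big)\,|\nabla\mathcal L|^2 .$$

*Proof.* Items 2 and 4 of Lemma A.2 give
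$$|e_i||q_i|\lesssim|\phi|\,|\nabla\mathcal L| .\tag{9}$$
Next, $\langle e_i,DF_i(0)\xi_i\rangle=\langle\delta_i^0[e_i],BZ_i\rangle=\langle\tilde b_i,Z_i\rangle$. By (6), (8) and item 4,
$$\mu|e_i|\,|\langle e_i,q_i\rangle|\le\mu|\tilde b_i|\cdot|e_i||Z_i|+\tfrac12\mu\beta|B|^2\big(|e_i||Z_i|\big)^2\lesssim|\nabla\mathcal L|^2 .\tag{10}$$
Let $S=\{i:|e_i|>1/(2M)\}$. Since $e_i^0=e_i-q_i$,
$$2\mathcal L-\sum_{i\in S}|e_i^0|^2=\sum_{i\notin S}|e_i|^2+\sum_{i\in S}\big(2\langle e_i,q_i\rangle-|q_i|^2\big).$$
If $i\notin S$, then $|q_i|\ge1/(2M)$ by (A3), so (9) gives $|e_i|\lesssim|\phi||\nabla\mathcal L|$. If $i\in S$, then (9) gives $|q_i|\lesssim|\phi||\nabla\mathcal L|$, and (10) gives $|\langle e_i,q_i\rangle|\lesssim\mu^{-1}|\nabla\mathcal L|^2$. □

### A.3 Proof of Theorem A.1

*Step 1 (descent).* Decrease $c_0$ so that Lemma A.2(5) gives $|\widehat g-\nabla\mathcal L|\le\frac12|\nabla\mathcal L|$. Let $R>1$ satisfy $R(1+R)\varepsilon\le c_0$, and follow either flow until it first reaches $|\phi|=R/\sqrt\omega$. Up to that time,
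$$-\dot{\mathcal L}\ge\tfrac12|\nabla\mathcal L|^2\ge\tfrac13|\nabla\mathcal L|\,|\dot\phi| .\tag{11}$$
The initial loss $\mathcal L(0)$ is $O(1)$, by Lemma A.2(2) applied with radius parameter $1$. Both vector fields are locally Lipschitz, and both vanish wherever $\nabla\mathcal L$ does. So either the trajectory is constant, or $\nabla\mathcal L\ne0$ along it and $\mathcal L$ strictly decreases. Only the second case needs a length bound.

*Step 2 (the case $\mu\le\gamma\zeta^2$).* Here $\gamma\in(0,1]$ is a constant to be chosen. We have $\omega\le2\zeta^2$ and $\mu|\phi|\le\gamma R\zeta$. If $\gamma R$ and $\eta$ are small enough, Lemma A.2(1) gives $|Z_i|\ge\zeta/2$. Item 4 then gives
$$|\nabla\mathcal L|^2\gtrsim\omega\mathcal L .\tag{12}$$
By (11), $|\dot\phi|\lesssim-\dot{\mathcal L}/\sqrt{\omega\mathcal L}$. The length is thus at most $C_1/\sqrt\omega$, with $C_1$ independent of $R$ and $\gamma$. Choose $R=C_1+2$, and then fix $\gamma$. The flow cannot reach the boundary of the ball.

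*Step 3 (the case $\mu>\gamma\zeta^2$).* Put
$$s(t)=\mu^{-1/2}+|\phi(0)|+\int_0^t|\dot\phi| .$$
Lemma A.3 gives $\operatorname{dist}(\mathcal L,\mathcal C)^{1/2}\lesssim s\,|\nabla\mathcal L|$. Combining this with (11),
$$\frac{\dot s}{s}\lesssim\frac{-\dot{\mathcal L}}{\operatorname{dist}(\mathcal L,\mathcal C)^{1/2}},$$
except at the finitely many times when $\mathcal L\in\mathcal C$. Integration yields
$$\log\frac{s(t)}{s(0)}\lesssim\sum_{u_0\in\mathcal C}\int_0^{\mathcal L(0)}\frac{du}{|u-u_0|^{1/2}}\le 2^{n+2}\sqrt{\mathcal L(0)}\lesssim1 .$$
Moreover, $s(0)\le2\mu^{-1/2}\le2\sqrt{(1+1/\gamma)/\omega}$. Hence $s(t)\le C_2/\sqrt\omega$, with $C_2$ independent of $R$. Choose $R=C_2+1$. Again the flow cannot reach the boundary.

*Step 4 (conclusion).* In both cases $R$ is a constant, so the requirements on $\eta$ hold once $\varepsilon\le c$. The flow stays in a compact ball, exists for all time, and has the stated length. Items 3 and 5 of Lemma A.2 give the bounds on $\Delta_W$ and $\widehat g$.

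By (3) and items 1–3, $\|J_\phi-J_\phi^0\|\lesssim\varepsilon\zeta+\mu/\sqrt\omega$, which bounds $\Delta$. Finally, the $i$th component of $J_W^0(BA)$ is $DF_i(0)[BAX_i^0]$, and $|\xi_i-BAX_i^0|\lesssim\varepsilon|B||Z_i|\lesssim\varepsilon$. Together with (6), this gives the last assertion. □

### A.4 Gaussian and projected initializations

We use a standard small-ball bound. If $\Gamma$ is a centered Gaussian vector with $\mathbb E|\Gamma|^2>0$, and $v$ is fixed, then
$$\Pr\big(|v+\Gamma|^2\le\tau\,\mathbb E|\Gamma|^2\big)\le\sqrt{\mathrm e\,\tau}\qquad(\tau>0).\tag{13}$$
To see this, diagonalize the covariance to get $\mathbb E\exp(-\lambda|v+\Gamma|^2)\le(1+2\lambda\mathbb E|\Gamma|^2)^{-1/2}$. Then apply Markov's inequality with $\lambda=1/(2\tau\mathbb E|\Gamma|^2)$.

We also use that a $\rho\times m$ matrix with independent $\mathcal N(0,1/m)$ entries and $\rho\le m$ has norm above $2+u$ with probability at most $\exp(-mu^2/2)$ (Davidson & Szarek, 2001, Theorem II.13).

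*Proof of Theorem 3.1(a).* We have $\mathbb E|Z_i^0|^2=(\rho/m)|X_i^0|^2\asymp\rho$. By (13), Markov's inequality and the norm bound, with probability at least $1-p/4$,
$$a\lesssim1\qquad\text{and}\qquad|Z_i^0|\asymp\sqrt\rho\quad\text{for all } i.\tag{14}$$
On this event $\zeta\asymp\sqrt\rho$, $\omega\asymp w$ and $\varepsilon\lesssim\varepsilon_0+w^{-1/2}$. Enlarge $M$ so that $\max_i|Z_i^0|\le M\zeta$, and apply Theorem A.1. □

**Corollary A.4 (Inheritance at the base rate).** *Assume (A1)–(A3) and $\varepsilon_0\le c$. Then full fine-tuning has drift at most $C\varepsilon_0$. Next let $A_\ell^0=A_\ell'P_\ell$, where $A'$ has independent $\mathcal N(0,1/m)$ entries. With probability at least $1-p$, we have $\Delta_W\le C\varepsilon_0$ for every $\theta$, and $\Delta\le C\varepsilon_0$ for $\theta=0$. This holds at every rank $\rho\ge1$.*

*Proof.* Full fine-tuning is the case $\rho=m$, $A^0=I$, $\theta=0$. There $a=1$ and $|Z_i^0|\asymp\sqrt m$.

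For the projected factor, $Z_i^0=A'X_i^0$, so $|Z_i^0|\asymp\sqrt\rho$ as in (14). Also $\mathbb E|A_\ell'P_\ell|^2=\rho nT/m$, so Markov's inequality gives $a\lesssim\sqrt{\rho/m}$ with probability at least $1-p/2$.

In both cases $\varepsilon\lesssim\varepsilon_0$, and Theorem A.1 applies. □

### A.5 Convergence to zero loss

**Theorem A.5.** *In the setting of Theorem A.1, both flows converge to critical points. The limit has zero loss in each of the following cases:*

1. *$\mu\le\gamma\zeta^2$, with $\gamma$ from Section A.3, in which case $\mathcal L(t)\le \mathcal L(0)\exp(-c\omega t)$;*
2. *$\phi(0)=0$ and $\operatorname{rank}(A_1^0\mathbf X_1^0)>(n-1)T$;*
3. *the flow is the gradient flow, and $\phi(0)$ lies outside a Lebesgue-null set.*

For Gaussian $A^0$, the rank in case 2 equals $\min(\rho,nT)$ almost surely.

*Proof.* Finite length gives convergence, and (11) shows that the limit is critical. By Lemma A.2(4), each example has $e_i=0$ or $Z_i=0$ at the limit. Case 1 follows from (11) and (12), so we may assume $\theta>0$. Note that $\mathbf X_1=\mathbf X_1^0$ for all $\phi$.

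*Case 2.* In the first layer, both flows have the form $\dot B_1=-KA_1^\top$ and $\dot A_1=-\theta B_1^\top K$, for some $K(t)$ with $K=KP_1$. Differentiation shows that $A_1P_1A_1^\top-\theta B_1^\top B_1$ is constant. This is the conservation law of Du et al. (2018), which does not need $K$ to be a gradient (Li et al., 2026).

Hence $A_1P_1A_1^\top\succeq A_1^0P_1A_1^{0\top}$ at the limit, and $\operatorname{rank}(A_1\mathbf X_1)>(n-1)T$. If some $Z_i$ vanished, $T$ of the $nT$ columns of $A_1\mathbf X_1$ would vanish, which is impossible.

*Case 3.* Consider a limit point with $e_{ij}\ne0$ for some $i,j$. We show that the Hessian $H$ of $\mathcal L$ there is indefinite.

The matrices $\mathbf D_1$ and $\mathbf X_1$ have full column rank. Choose $x\in\mathbb R^d$ so that $\mathbf D_1^\top x$ is the indicator of example $i$, output $j$ and token $1$. Choose $x'\in\mathbb R^m$ so that $\mathbf X_1^\top x'$ is the indicator of example $i$ and token $1$. Fix a unit vector $u\in\mathbb R^\rho$. Let $E$ be the direction $xu^\top$ in $B_1$, and let $E'$ be the direction $ux'^\top$ in $V_1$.

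Every example $k$ with $e_k\ne0$ has $Z_k=0$, so $f_k$ does not change when only $B$ varies. Every other example has $k\ne i$, so $Df_k[E]=0$ by the choice of $x$. Thus $J_\phi E=0$ and $H[E,E]=0$.

Now differentiate
$$\langle\nabla\mathcal L,E\rangle=\sum_k\big\langle\delta_{k,1}[e_k],\,xu^\top Z_{k,1}\big\rangle$$
along $E'$. The variation of $e$ contributes zero, because $J_\phi E=0$. The variation of the map $\delta_k[\cdot]$ contributes zero, because $e_k=0$ or $Z_k=0$. The variation of $Z_{k,1}$ is $\sqrt\theta\,ux'^\top X_{k,1}$, and it contributes $\sqrt\theta\,e_{ij}$ in total. So $H[E,E']\ne0$, and $H$ is indefinite.

We apply Theorem 2 of Lee et al. (2019): for a $C^1$ self-map of Euclidean space with everywhere invertible differential, the points whose iterates converge to a fixed point at which the differential has spectral radius above $1$ form a null set. The time-one map of the gradient flow is defined everywhere, since $|\phi(t)-\phi(0)|^2\le t\mathcal L(0)$. It is $C^1$ with invertible differential, and its differential at a critical point is $\exp(-H)$. This proves case 3. □

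## B Lower Bounds on the Drift: Proof of Theorem 3.1(b) and (c)

We stop the flow at an early time, while it is still close to a linear system. At that time the backward signal has already acquired a Gaussian component of size $w^{-1/2}$. A small constant $r\in(0,1]$ is fixed at the end. Until then, all constants are independent of $r$.

**Step 1 (the linear system).** Let
$$G=\nabla_W\mathcal L(W^0)=\sum_i\delta_i^0[e_i^0]X_i^{0\top},\qquad \nu_\ell=\|G_\ell\|/\sqrt m,\qquad\nu=\max_\ell\nu_\ell .$$
By (A2) and (A3), $|G_\ell|\asymp\sqrt m$. Since $G_\ell$ has rank at most $nT$, we get $\nu_\ell\asymp1$. Define
$$h=(GA^{0\top},0),\qquad\mathcal H(B,V)=\sqrt\theta\,(GV^\top,B^\top G),$$
so that $\|\mathcal H\|\le\nu\mu$. Let $\psi=(\bar B,\bar V)$ solve $\dot\psi=-h-\mathcal H\psi$ with $\psi(0)=0$. The layers evolve separately in this system. Since $G_\ell=G_\ell P_\ell$, the component $\psi_\ell$ depends on $A^0$ only through $A_\ell^0P_\ell$.

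Put
$$\Lambda(t)=\sqrt\rho\int_0^t\exp(\nu\mu s)\,ds,\qquad\text{so that}\qquad\dot\Lambda=\sqrt\rho+\nu\mu\Lambda .$$
Let $t_*$ be the deterministic time at which $\Lambda$ equals $\Lambda_*:=r/\sqrt w$. Set $\bar b_i=\bar B(t_*)^\top\delta_i^0[e_i^0]$.

**Step 2 (comparison with the true flow).** Work on the event (14). There $\varepsilon\lesssim1$ and $|h|\lesssim\sqrt\rho$, so $|\psi|\le C_3\Lambda$ for a constant $C_3$.

If $|\phi|\le2C_3\Lambda_*$ and $r$ is small, Lemma A.2 applies with $R=\sqrt\omega|\phi|\lesssim r$ and $\eta\lesssim R$. Replacing $e$ by $e^0$ in (5) gives exactly $h+\mathcal H\phi$. This replacement changes $\widehat g$ by $O\big(R(\sqrt\rho+\mu|\phi|)\big)$, by item 2 of the lemma. Items 1, 4 and 5 give the same bound for $|\widehat g-\nabla\mathcal L|$. Hence
$$|\nabla\mathcal L(\phi)-h-\mathcal H\phi|\lesssim\sqrt w\,|\phi|\,\big(\sqrt\rho+\mu|\phi|\big).$$

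The inequality $|\phi|\le2C_3\Lambda$ holds for small $t$, since $\dot\phi(0)=\dot\psi(0)$. While it holds and $t\le t_*$, Duhamel's formula gives
$$|\phi(t)-\psi(t)|\lesssim\sqrt w\int_0^t\exp(\nu\mu(t-s))\,\Lambda(s)\dot\Lambda(s)\,ds=\sqrt w\,\dot\Lambda(t)\int_0^t\Lambda\le\sqrt w\,\Lambda(t)^2\le r\Lambda(t).$$
Here we used that $\Lambda/\dot\Lambda$ is increasing, so that $\int_0^t\Lambda\le\Lambda(t)^2/\dot\Lambda(t)$. For small $r$, this improves the assumed inequality, which therefore holds up to $t_*$. With Lemma A.2(3), at time $t_*$ we obtain
$$|\phi|\lesssim\Lambda_*,\qquad|\xi_i|\lesssim r,\qquad\big|B^\top\delta_i[e_i^0]-\bar b_i\big|\lesssim r\Lambda_* .\tag{15}$$

**Step 3 (growth of $B$).** Call layer $\ell$ *active* if $\mu\le\rho$ or $\nu_\ell=\nu$. At least one layer is active.

Let $u_\ell,v_\ell$ be top left and right unit singular vectors of $G_\ell$. Put $\alpha=\bar B_\ell^\top u_\ell$ and $z=\sqrt m\,(A_\ell^0+\sqrt\theta\,\bar V_\ell)v_\ell$. Then $\dot\alpha=-\nu_\ell z$ and $\dot z=-\mu^2\nu_\ell\alpha$, so
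$$\alpha(t)=-\nu_\ell\,z(0)\int_0^t\cosh(\nu_\ell\mu s)\,ds .$$
We have $z(0)\sim\mathcal N(0,I_\rho)$. By (13), $|z(0)|\gtrsim\sqrt\rho$ in every layer, with probability at least $1-p/4$.

If $\nu_\ell=\nu$, then $\cosh(\nu_\ell\mu s)\ge\frac12\exp(\nu\mu s)$. If $\mu\le\rho$, then $t_*\le\Lambda_*/\sqrt\rho\le1/\rho$, so $\exp(\nu\mu s)\lesssim1$ on $[0,t_*]$. In both cases $|\alpha(t_*)|\gtrsim\Lambda_*$.

Finally, $u_\ell=\sum_i\delta_{i,\ell}^0[e_i^0]\,k_i$, where $k_i=X_{i,\ell}^{0\top}v_\ell/(\nu_\ell\sqrt m)$ has norm $O(1)$. Therefore
$$\max_i|\bar b_{i,\ell}|\gtrsim\Lambda_*\qquad\text{for every active layer }\ell.\tag{16}$$

**Step 4 (drift of the factor map).** Take an active layer, and let $i$ attain the maximum in (16). Test the Jacobian on the vector that equals $e_i^0$ on example $i$ and zero elsewhere. The $V$-component in (3) vanishes at time $0$. By (15) and (16), its norm at time $t_*$ is $\gtrsim\mu\Lambda_*$ for small $r$. Since $\|J_\phi^0\|\asymp\sqrt\rho$,
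$$\Delta\gtrsim r\mu/\sqrt{\rho w}.\tag{17}$$

**Step 5 (the change in the backward signal).** Now let $\ell$ be coupled and active, and let $i$ be the first maximizer in (16). Write $\delta=\delta_i[e_i^0]$ at time $t_*$, $\ \delta^0=\delta_i^0[e_i^0]$, and
$$Y=DX_i(0)^*\big[A^{0\top}\bar b_i\big].$$
We make four replacements in (2).

- Replacing $DF_i(\xi_i)$ by $DF_i(0)$ costs $O(\beta)$.
- Replacing $A$ by $A^0$ costs $O(\sqrt\theta\Lambda_*^2)=O(m^{-1/2})$.
- Replacing $DX_i(\xi_i)$ by $DX_i(0)$ costs $O(r\Lambda_*)$, by (A1) and (15).
- Replacing $B^\top\delta$ by $\bar b_i$ costs $O(r\Lambda_*)$, by (15).

Consequently,
$$|\delta-\delta^0-Y|\lesssim r\Lambda_*+\varepsilon_0,\qquad|Y|\lesssim\Lambda_* .\tag{18}$$

**Step 6 (no cancellation).** We may assume that $m$ exceeds a large constant. Otherwise $\varepsilon_0\gtrsim1$, and a lower bound of the form $cw^{-1/2}-C\varepsilon_0$ holds trivially for a suitable $C$. In this step we do not condition on the earlier events.

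Let $\mathcal F_1$ be the $\sigma$-field generated by $A_\ell^0P_\ell$. Let $\mathcal F_2$ be generated by $\mathcal F_1$ and all $A_k^0$ with $k\ne\ell$. By Step 1, $i$ and $\bar b_{i,\ell}$ are $\mathcal F_1$-measurable, and $\bar b_i$ and $Z_i^0$ are $\mathcal F_2$-measurable. The matrix $A_\ell^0(I-P_\ell)$ is independent of $\mathcal F_2$.

Let $Q_k$ project onto the orthogonal complement of the columns of $\mathbf D_k^0$. Then $QY$ is the sum of an $\mathcal F_2$-measurable term and
$$\Gamma=Q\,DX_{i,\ell}(0)^*\big[(I-P_\ell)A_\ell^{0\top}\bar b_{i,\ell}\big].$$
Given $\mathcal F_2$, the tuple $\Gamma$ is centered Gaussian, and its law depends only on $\mathcal F_1$.

To estimate its second moment, we may replace $A_\ell^0$ in this formula by an independent copy $A'$. The rows of $A'$ are independent and centered, so (4) gives
$$\mathbb E_{A'}\big|DX_{i,\ell}(0)^*[A'^\top\bar b_{i,\ell}]\big|^2\ge M^{-2}|\bar b_{i,\ell}|^2 .$$
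The covariance of $A'^\top\bar b_{i,\ell}$ has operator norm at most $|\bar b_{i,\ell}|^2/m$, and $\|DX_{i,\ell}(0)\|\le M$. The projectors $P_\ell$ and $I-Q_k$ have bounded rank. Inserting $I-P_\ell$ and $Q$ therefore changes the $L^2$ norm by $O(|\bar b_{i,\ell}|/\sqrt m)$. Hence
$$\mathbb E\big[|\Gamma|^2\mid\mathcal F_2\big]\gtrsim|\bar b_{i,\ell}|^2 .$$

The components $\Gamma_k$ vanish for $k\ge\ell$, because $X_{i,\ell}$ does not depend on those $\xi_k$. Put $S_k=\mathbb E[\Gamma_k^\top\Gamma_k\mid\mathcal F_2]$, which is $\mathcal F_1$-measurable. Then
$$\mathbb E\big[|\Gamma Z_i^{0\top}|^2\mid\mathcal F_2\big]=\sum_{k<\ell}\big|A_k^0X_{i,k}^0S_k^{1/2}\big|^2 .$$
Given $\mathcal F_1$, the right side is the squared norm of a centered Gaussian vector. By (A2), its mean is at least $\rho M^{-2}\sum_k\operatorname{tr}S_k\gtrsim\rho|\bar b_{i,\ell}|^2$.

Apply (13) to this vector given $\mathcal F_1$, and then to $\Gamma$ and $\Gamma Z_i^{0\top}$ given $\mathcal F_2$. With probability at least $1-p/4$,
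$$|QY|\gtrsim|\bar b_{i,\ell}|,\qquad|QYZ_i^{0\top}|\gtrsim\sqrt\rho\,|\bar b_{i,\ell}| .\tag{19}$$

**Step 7 (conclusion).** The events (14), (16) and (19) hold together with probability at least $1-p$. We again test on the vector that equals $e_i^0$ on example $i$ and zero elsewhere.

Its image under $(J_W-J_W^0)^*$ is $(\delta-\delta^0)X_i^{0\top}+\delta(X_i-X_i^0)^\top$. The first term has norm at least $\sqrt m\,|\delta-\delta^0|/M$, and the second has norm $O(1)$. By (16), (18) and (19),
$$\Delta_W\ge(c-Cr)\Lambda_*-C\varepsilon_0 .\tag{20}$$

Suppose next that $\mu\le\rho$. Lemma A.2(1) then gives $|Z_i-Z_i^0|\lesssim r\sqrt\rho$. The $B$-component of the image under $(J_\phi-J_\phi^0)^*$ is $\delta Z_i^\top-\delta^0Z_i^{0\top}$. Since $Q\delta^0=0$, multiplying it by $Q$ gives
$$Q(\delta-\delta^0)Z_i^\top=QYZ_i^{0\top}+O\big(\sqrt\rho\,(r\Lambda_*+\varepsilon_0)\big).$$
Using (16) and (19), and dividing by $\|J_\phi^0\|\asymp\sqrt\rho$, we get
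$$\Delta\ge(c-Cr)\Lambda_*-C\varepsilon_0 .\tag{21}$$

Now fix $r$ small enough for all the steps above, with $Cr\le c/2$. Part (c) is (20), since the layer in its statement is coupled and active.

For part (b) with $\mu\le\rho$, every layer is active, and we average (17) and (21). For $\mu>\rho$ we have $\mu/\sqrt\rho\ge1$, so (17) alone suffices. □

## C Wide Networks: Proof of Proposition 4.1

The kernel recursions below are those of Jacot et al. (2018), and the conditioning argument follows Yang (2020). The use of the sup norm to bound $\beta$ is due to Liu et al. (2020). Limits are in probability as $m\to\infty$, and constants may depend on $\sigma$ and the data. With probability tending to one, all $\|W_\ell^0\|\le3$.

**Step 1 (forward signals).** Let $\Sigma^0$ be the Gram matrix of the inputs. For $h\sim\mathcal N(0,\Sigma^\ell)$, put
$$\Sigma^{\ell+1}=\mathbb E\,\sigma(h)\sigma(h)^\top,\qquad\dot\Sigma^\ell=\mathbb E\,\sigma'(h)\sigma'(h)^\top .$$
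The law of large numbers, applied layer by layer, gives $\mathbf X_\ell^{0\top}\mathbf X_\ell^0/m\to\Sigma^\ell$.

Suppose that $\Sigma^\ell$ has constant positive diagonal, and that its correlation matrix $\Omega$ has off-diagonal entries in $(-1,1)$. This holds for $\ell=0$. By Hermite expansion, $\Sigma^{\ell+1}$ and $\dot\Sigma^\ell$ each have the form $\sum_kc_k^2\,\Omega^{\circ k}$, where $\circ$ is the entrywise product. Neither $\sigma$ nor $\sigma'$ is a polynomial, because $\sigma'$ is bounded and nonconstant. So infinitely many $c_k$ are nonzero. As $\Omega^{\circ k}\to I$, both matrices are positive definite, and the hypothesis passes to $\ell+1$.

This proves the first half of (A2). The outputs have a nondegenerate Gaussian limit in distribution, which gives (A3) for large $M$.

**Step 2 (backward signals).** Fix an example and a standard basis vector $v$, and let $h_\ell$ be the pre-activation of layer $\ell$. In the base network,
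$$\delta_\ell=\sigma'(h_\ell)\circ\chi_\ell,\qquad\chi_L=W_{\rm out}^\top v,\qquad\chi_\ell=W_{\ell+1}^{0\top}\delta_{\ell+1}.$$
Given the hidden weights, $\chi_\ell$ is centered Gaussian with covariance at most $(C/m)I$. Hence $\|\chi_\ell\|_\infty\lesssim\sqrt{\log m/m}$ with probability tending to one. For $\ell<L$ we also get $|P_{\ell+1}\chi_\ell|\to0$.

The forward pass and $\delta_{\ell+1}$ depend on $W_{\ell+1}^0$ only through $W_{\ell+1}^0P_{\ell+1}$. We may therefore write $W_{\ell+1}^0(I-P_{\ell+1})=W'(I-P_{\ell+1})$, where $W'$ is a Gaussian copy independent of them. Then $\chi_\ell=W'^\top\delta_{\ell+1}+o(1)$ in Euclidean norm. Downward induction and the law of large numbers give
$$\mathbf D_\ell^{0\top}\mathbf D_\ell^0\to(\dot\Sigma^\ell\circ\cdots\circ\dot\Sigma^L)\otimes I_{d_y}.$$
The limit is positive definite by the Schur product theorem. This completes (A2).

**Step 3 (laziness).** The pre-activations are $O(1)$-Lipschitz in $\xi$. Each block of $DX_i(\xi)$ is a product of matrices $W_k^0$ and $\operatorname{diag}\sigma'(h_k(\xi))$. These factors are bounded and Lipschitz in operator norm, which gives both conditions on $DX_i$.

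For $\delta_\ell(\xi)=\nabla_{\xi_\ell}\langle v,F_i(\xi)\rangle$, the backward recursion gives
$$|\delta_\ell(\xi)-\delta_\ell(0)|\lesssim\|\chi_\ell(0)\|_\infty|\xi|+|\delta_{\ell+1}(\xi)-\delta_{\ell+1}(0)|,$$
with the last term absent for $\ell=L$. So (A1) holds with $\beta\lesssim\sqrt{\log m/m}$.

**Step 4 (coupling and the largest gradient).** For $\ell\ge2$, the matrix $DX_{i,\ell}(0)$ contains the block $\operatorname{diag}\sigma'(h_{\ell-1})$. Its squared Frobenius norm divided by $m$ tends to $\dot\Sigma^{\ell-1}_{ii}>0$, which proves (4).

Finally, let $n=d_y=1$ and let $\sigma$ be logistic. Then $\|\nabla_{W_\ell}\mathcal L(W^0)\|=|e_1^0||\delta_\ell||x_\ell|$. For $\ell\ge1$ we have $\frac14\le\Sigma^\ell\le1$ and $\dot\Sigma^\ell\le\frac1{16}$. The ratio of the squared gradient norms of layers $\ell+1$ and $\ell$ therefore tends to $\Sigma^{\ell+1}/(\Sigma^\ell\dot\Sigma^\ell)\ge4$. Hence layer $L$ has the largest gradient with probability tending to one. □
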